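\documentclass[onecolumn]{IEEEtran}
\usepackage{bm,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Exact Recovery by Reweighted Amplitude Flow:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reweighted amplitude flow recovers $\bm{x}\in\mathbb{R}^n$ from $m$ Gaussian magnitude measurements $\psi_i=|\langle\bm{a}_i,\bm{x}\rangle|$. It combines a spectral initialization, weighted by $\psi_i^\gamma$, with reweighted gradient steps. Wang, Giannakis, Saad, and Chen stated that it converges linearly once $m/n$ exceeds a constant, except with probability exponentially small in $m$. We give a short, self-contained proof of this statement for $\gamma=0$, and for every $\gamma>0$ if the initial weights are capped. The gradient stage needs only a scalar inequality and the fact that a convex function on a polytope is largest at a vertex. Without the cap, we show that the statement is false for every $\gamma>0$. The same proof then gives the correct sample size, of order $n(\log n)^{\gamma/2}$, and we prove a matching lower bound.
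\end{abstract}

\section{Introduction}\label{sec:intro}

Real phase retrieval asks for a vector $\bm{x}\in\mathbb{R}^n$, up to sign, given the magnitudes
\begin{equation}\label{eq:quad}
\psi_i=|\langle\bm{a}_i,\bm{x}\rangle|,\quad 1\le i\le m.
\end{equation}
Throughout, $\bm{x}\ne\bm{0}$ is arbitrary but fixed, and the vectors $\bm{a}_i\sim\mathcal{N}(\bm{0},\bm{I}_n)$ are independent. Reweighted amplitude flow (RAF), due to Wang, Giannakis, Saad, and Chen \cite{raf}, is a two-stage solver for \eqref{eq:quad}. It computes a starting point from the set $\mathcal{S}$ of the largest measurements, weighted by $\psi_i^\gamma$, and then takes reweighted gradient steps of size $\mu$. The main theorem of \cite{raf} asserts that if $m\ge c_0|\mathcal{S}|\ge c_1n$ and $\mu\le\mu_0$, then with probability at least $1-c_3{\rm e}^{-c_2m}$ the iterates satisfy
\begin{equation}\label{eq:linear}
\dist(\bm{z}^t,\bm{x})\le\frac{1}{10}(1-\nu)^t\|\bm{x}\|,\quad t=0,1,\ldots
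\end{equation}
The positive constants $c_0,\ldots,c_3,\mu_0$ and $\nu<1$ may depend on the parameters of the algorithm. Our aim is a simple proof of \eqref{eq:linear}, under the right hypotheses.

As for notation, $\dist(\bm{z},\bm{x}):=\min\|\bm{z}\pm\bm{x}\|$, the superscript $^\ast$ is the transpose, and $\|\cdot\|$ is the Euclidean or spectral norm. The matrix $\bm{A}$ has rows $\bm{a}_i^\ast$, and $\bm{\psi}:=|\bm{A}\bm{x}|$. The operations $|\cdot|$ and $(\cdot)_+:=\max\{\cdot,0\}$ act entrywise. The positive constants $C,c$ may change from line to line.

\subsection{Prior contributions}

The difficulty in analyzing amplitude-based iterations lies in the indices $i$ for which $\bm{a}_i^\ast\bm{z}$ and $\bm{a}_i^\ast\bm{x}$ differ in sign. This set changes discontinuously with $\bm{z}$, and its contribution must be bounded for all $\bm{z}$ near $\bm{x}$ at once.

The usual route verifies the regularity condition of \cite{wf}. It replaces indicator functions by Lipschitz ones, computes their expectations, and passes from a fine net to a ball \cite{rwf,taf}. The proof in \cite{raf} follows this route. It imports estimates from \cite{rwf,taf}, evaluates integrals numerically, and needs the reweighting parameter $\beta$ to be small. Later analyses of smoothed amplitude flows also rest on the regularity condition \cite{paf,saf}.

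Other proofs, written for unweighted methods, are closer to ours. Waldspurger \cite{altproj} treats alternating projections through a scalar inequality with an indicator remainder, which she shows to be uniformly small near $\bm{x}$. Soltanolkotabi \cite{pwf} and Hand, Leong, and Voroninski \cite{hlv} compare the amplitude gradient directly with $\bm{z}-\bm{x}$, the latter through a concentration theorem for discontinuous matrix-valued functions. Such comparisons are now called approximate invertibility conditions; see \cite{raic}. For the Kaczmarz method, Tan and Vershynin \cite{kacz} control the wrong signs by chaining and VC theory. We borrow the direct comparison from \cite{pwf,hlv}, and the scalar splitting from \cite{altproj}.

Concerning initialization, Chen and Cand\`es \cite[Sec.~2.2]{twf} observed that one large measurement can dominate the spectral matrix with weights $\psi_i^2$, and used truncation to prevent this. Our counterexample and our cap adapt these two ideas. Conditioning on $\bm{A}\bm{x}$ and writing the spectral matrix in block form is also a known device; see Lu and Li \cite{luli}.

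\subsection{This work}

The proof has one step for each stage of RAF.
\begin{enumerate}
\item[\textbf{S1)}] \textbf{Initialization.} Given $\bm{A}\bm{x}$, the weights are deterministic. One block row of the eigenvector equation then bounds the initial error.
\item[\textbf{S2)}] \textbf{Gradient flow.} With $\bm{h}=\bm{z}-\bm{x}$, the error in linearizing the gradient is controlled by $\|(2|\bm{A}\bm{h}|-\delta\bm{\psi})_+\|$. This function of $\bm{h}$ is \emph{convex} and vanishes at $\bm{0}$. Bounding it at the vertices of one polytope therefore bounds it in every direction and at every smaller scale.
\end{enumerate}
The simplification comes from the convexity in S2). No smoothing of indicators, continuity estimate between net points, chaining, or regularity condition is needed. The only results quoted are the inequalities of Bernstein and Hoeffding and two textbook facts about a $1/4$-net.

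The theorem of \cite{raf} cannot be proved exactly as printed, because for $\gamma>0$ it fails at $t=0$. We prove it with no change to the algorithm when $\gamma=0$. When $\gamma>0$, we prove it with capped initial weights, and we prove a sharp substitute for the uncapped algorithm. The gradient stage is never modified.

Section~\ref{sec:alg} recalls the algorithm, Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves them. Three short lemmas are verified in the Appendix.

\section{Algorithm: Reweighted Amplitude Flow}\label{sec:alg}

\subsection{Weighted maximal correlation initialization}

Almost surely the $\psi_i$ are positive and distinct. Let $\mathcal{S}$ index the $|\mathcal{S}|$ largest of them, where $|\mathcal{S}|\ge1$ is chosen in advance, and put $\tau:=\min_{i\in\mathcal{S}}\psi_i$. Given an exponent $\gamma\ge0$ and a cap $1\le K\le\infty$, define
\begin{equation}\label{eq:Y}
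\bm{Y}:=\sum_{i\in\mathcal{S}}w_i^0\,\bm{a}_i\bm{a}_i^\ast,\qquad w_i^0:=\min\{\psi_i,K\tau\}^\gamma .
\end{equation}
The starting point is $\bm{z}^0:=m^{-1/2}\|\bm{\psi}\|\,\tilde{\bm{z}}^0$, where $\tilde{\bm{z}}^0$ is a unit principal eigenvector of $\bm{Y}$. The initialization of \cite{raf} is the case $K=\infty$. When $\gamma=0$, all values of $K$ give the same algorithm.

\subsection{Reweighted gradient flow}

Given preselected numbers $\beta_i\ge0$, the iteration is $\bm{z}^{t+1}=\bm{z}^t-\mu\nabla\ell_{\rm rw}(\bm{z}^t)$, where
\begin{equation}\label{eq:grad}
\nabla\ell_{\rm rw}(\bm{z}):=\frac1m\sum_{i=1}^m\frac{|\bm{a}_i^\ast\bm{z}|}{|\bm{a}_i^\ast\bm{z}|+\beta_i\psi_i}\big(\bm{a}_i^\ast\bm{z}-\psi_i\sgn(\bm{a}_i^\ast\bm{z})\big)\bm{a}_i .
\end{equation}
A summand with $\bm{a}_i^\ast\bm{z}=0$ is taken to be zero. We denote the weights at $\bm{z}=\bm{x}$ and their average by
\[
\lambda_i:=\frac{1}{1+\beta_i},\qquad\bar\lambda:=\frac1m\sum_{i=1}^m\lambda_i .
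\]

\subsection{Algorithmic parameters}

The ranges considered in \cite{raf} are $|\mathcal{S}|\le m/4$, $0\le\beta_i\le10$, and $0\le\gamma\le1$. The defaults are $|\mathcal{S}|=\lfloor3m/13\rfloor$, $\beta_i=10$, $\gamma=1/2$, and $\mu=2$. Our only requirement on $\mu$ and the $\beta_i$ is that, for some $0<\nu\le1/2$,
\begin{equation}\label{eq:step}
|1-\mu\bar\lambda|\le1-2\nu .
\end{equation}
If $0\le\beta_i\le10$ and $0<\mu\le1$, this holds with $\nu=\mu/22$. For the defaults it holds with $\nu=1/11$.

\section{Main Results}\label{sec:main}

\begin{theorem}[Exact recovery]\label{thm:main}
Assume \eqref{eq:step}, and let $\gamma\ge0$ and $1\le K<\infty$. There are constants $C,c>0$, depending only on $\mu$ and $\nu$, such that if
\[
CK^\gamma n\le|\mathcal{S}|\le m/4,
\]
then \eqref{eq:linear} holds with probability at least $1-C\exp(-c|\mathcal{S}|/K^\gamma)$.
\end{theorem}

This is the guarantee stated in \cite{raf}, with $\mu_0=1$, $c_0=4$, $c_1=4CK^\gamma$, $c_2=cK^{-\gamma}|\mathcal{S}|/m$, and $c_3=C$. It also covers the default step size $\mu=2$. As in \cite{raf}, $|\mathcal{S}|$ is understood to be a fixed fraction of $m$. Section~\ref{subsec:uncapped} shows that $c_2$ must depend on this fraction.

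The remaining case is that of uncapped weights with a positive exponent.

\begin{theorem}[Uncapped weights]\label{thm:uncapped}
Fix $\gamma>0$ and $0<\kappa\le1/4$. Assume \eqref{eq:step}, and take $K=\infty$ and $|\mathcal{S}|=\lfloor\kappa m\rfloor\ge1$. Let $P$ be the probability that \eqref{eq:linear} fails. There are $C,c>0$, depending only on $\gamma,\kappa,\mu,\nu$, with the following properties.
\begin{enumerate}
\item[i)] If $m\ge Cn(\log m)^{\gamma/2}$, then $P\le C/m$.
\item[ii)] If $m,n\to\infty$ with $m\le cn(\log m)^{\gamma/2}$, then $P\to1$.
\item[iii)] For each fixed $n\ge2$ and all large $m$,
\[
\exp\big(-Cm^{2/(2+\gamma)}\big)\le P\le\exp\big(-cm^{2/(2+\gamma)}\big).
\]
\end{enumerate}
The lower bounds in ii) and iii) concern failure at $t=0$, and hold for every choice of $1\le|\mathcal{S}|\le m$.
\end{theorem}

For $\gamma>0$, part ii) rules out the sample size claimed in \cite[Theorem 1]{raf}, and part iii) rules out the claimed probability, whatever the constants. The error lies in the proof of \cite[Lemma 2]{raf}. There, a Gaussian vector multiplied by the independent factor $\psi_i^{\gamma/2}$ is treated as sub-Gaussian, which it is only for $\gamma=0$.

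\section{Proofs}\label{sec:proof}

By scaling and rotation invariance, take $\bm{x}=\bm{e}_1$. Write $\bm{a}_i=(v_i,\bm{g}_i)$, so that $\psi_i=|v_i|$ and the vectors $\bm{g}_i\sim\mathcal{N}(\bm{0},\bm{I}_{n-1})$ are independent of $v_1,\ldots,v_m$. For finite $K$, put
\[
N:=|\mathcal{S}|/K^\gamma\le m .
\]
An event holds \emph{with high probability} (w.h.p.) if its probability is at least $1-C{\rm e}^{-cN}$ whenever $N\ge Cn$. Here $C,c$ depend only on the accuracy parameter, $\delta$ or $\rho$, of the statement at hand.

We use Bernstein's inequality in the following form \cite[Proposition 5.16 and Remark 5.18]{vershynin}. Suppose that $X_1,\ldots,X_m$ are independent, that $0\le X_i\le16\xi_i^2$ with each $\xi_i$ standard normal, and that the deterministic numbers $p_i$ satisfy
\begin{equation}\label{eq:p}
0\le p_i\le1/N,\qquad\sum_{i=1}^mp_i\le1 .
\end{equation}
Then, for $0<\delta\le1$ and an absolute constant $c>0$,
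\begin{equation}\label{eq:bern}
\mathbb{P}\Big(\Big|\sum_{i=1}^mp_i(X_i-\mathbb{E}X_i)\Big|>\delta\Big)\le2{\rm e}^{-c\delta^2N}.
\end{equation}
We also fix a $1/4$-net $\mathcal{Q}$ of the unit sphere with $|\mathcal{Q}|\le9^n$. Every symmetric matrix $\bm{M}$ satisfies $\|\bm{M}\|\le2\max_{\bm{q}\in\mathcal{Q}}|\bm{q}^\ast\bm{M}\bm{q}|$ \cite[Lemmas 5.2 and 5.4]{vershynin}. These facts give the familiar covariance estimate, which serves both stages.

\begin{lemma}\label{lem:cov}
If \eqref{eq:p} holds and $0<\delta\le1$, then w.h.p. $\big\|\sum_{i=1}^mp_i(\bm{a}_i\bm{a}_i^\ast-\bm{I})\big\|\le\delta$.
\end{lemma}

\subsection{Weighted maximal correlation initialization}

\begin{proposition}\label{prop:init}
Let $K<\infty$ and $|\mathcal{S}|\le m/4$. For every $0<\rho\le1$, w.h.p. $\dist(\bm{z}^0,\bm{x})\le\rho$.
\end{proposition}

\begin{proof}
Put $\delta:=\rho/21$. Since $\mathbb{P}(\psi_i\ge1.1)>0.27$ and $|\mathcal{S}|\le0.25m$, Hoeffding's inequality gives
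\begin{equation}\label{eq:tau}
\mathbb{P}(\tau<1.1)\le{\rm e}^{-2(0.02)^2m}={\rm e}^{-m/1250}.
\end{equation}
Condition on values of $v_1,\ldots,v_m$ for which $\tau\ge1.1$. Set $p_i:=w_i^0/\sum_{j\in\mathcal{S}}w_j^0$ for $i\in\mathcal{S}$, and $p_i:=0$ otherwise. These numbers are now deterministic. They satisfy \eqref{eq:p}, because $\tau^\gamma\le w_i^0\le(K\tau)^\gamma$ on $\mathcal{S}$. The matrix $\bm{Y}$ is a positive multiple of
\[
\begin{bmatrix}s&\bm{b}^\ast\\ \bm{b}&\bm{G}\end{bmatrix},\qquad
s:=\sum_ip_iv_i^2\ge1.21,\quad
\bm{b}:=\sum_ip_iv_i\bm{g}_i,\quad
\bm{G}:=\sum_ip_i\bm{g}_i\bm{g}_i^\ast .
\]
By Lemma~\ref{lem:cov} in dimension $n-1$, w.h.p. $\|\bm{G}\|\le1.1$. The entries of $\bm{b}$ are independent centered Gaussians of variance $\sum_ip_i^2v_i^2\le s/N$. Hence $\mathbb{E}\exp(N\|\bm{b}\|^2/(4s))\le2^{n/2}$, and Markov's inequality gives $\|\bm{b}\|\le\delta\sqrt{s}$ w.h.p.

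Write $\tilde{\bm{z}}^0=(\alpha,\bm{y})$, with the sign chosen so that $\alpha\ge0$. The top eigenvalue $\theta$ of the block matrix is at least $s$, and $\theta\bm{y}=\alpha\bm{b}+\bm{G}\bm{y}$. Since $s-1.1\ge s/11$,
\[
\|\bm{y}\|\le\frac{\|\bm{b}\|}{s-1.1}\le\frac{11\delta}{\sqrt{s}}\le10\delta .
\]
Also $1-\alpha\le1-\alpha^2\le\|\bm{y}\|$, so $\|\tilde{\bm{z}}^0-\bm{x}\|\le20\delta$. Finally, $\|\bm{z}^0\|^2=\frac1m\sum_iv_i^2$. By \eqref{eq:bern}, applied without conditioning, this number lies within $\delta$ of $1$ w.h.p., and then so does $\|\bm{z}^0\|$. Thus $\dist(\bm{z}^0,\bm{x})\le21\delta$.
\end{proof}

\subsection{Exact recovery from noiseless data}

Near $\bm{x}$, the reweighted gradient is almost a multiple of the error.

\begin{proposition}[Local linearization]\label{prop:lin}
For every $0<\delta\le1$ there is $0<\rho\le1/10$, depending only on $\delta$, such that w.h.p.
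\[
\|\nabla\ell_{\rm rw}(\bm{x}+\bm{h})-\bar\lambda\bm{h}\|\le6\delta\|\bm{h}\|\quad\text{for all }\|\bm{h}\|\le\rho .
\]
\end{proposition}

Two lemmas are needed. The first bounds the linearization error of one summand by a convex function. The second shows that these bounds are small in total.

\begin{lemma}\label{lem:scalar}
Let $v\ne0$, $\beta\ge0$, $0<\delta\le1$, and $u=v+d$. Put $\phi:=\frac{|u|}{|u|+\beta|v|}(u-|v|\sgn u)$, with $\phi:=0$ if $u=0$. Then
\[
\Big|\phi-\frac{d}{1+\beta}\Big|\le\delta|d|+2\big(2|d|-\delta|v|\big)_+ .
\]
\end{lemma}

\begin{lemma}\label{lem:convex}
For every $0<\delta\le1$ there is $0<\rho\le1/10$, depending only on $\delta$, such that w.h.p.
\[
F(\bm{h}):=\frac{1}{\sqrt m}\big\|(2|\bm{A}\bm{h}|-\delta\bm{\psi})_+\big\|\le\delta\|\bm{h}\|\quad\text{for all }\|\bm{h}\|\le\rho .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
Apply Lemma~\ref{lem:scalar} to each summand of \eqref{eq:grad}, with $v=v_i$ and $d=\bm{a}_i^\ast\bm{h}$. This gives
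\[
\nabla\ell_{\rm rw}(\bm{x}+\bm{h})=\Big(\frac1m\sum_{i=1}^m\lambda_i\bm{a}_i\bm{a}_i^\ast\Big)\bm{h}+\frac1m\bm{A}^\ast\bm{r},
\qquad\|\bm{r}\|\le\delta\|\bm{A}\bm{h}\|+2\sqrt m\,F(\bm{h}).
\]
Use Lemma~\ref{lem:cov} with $p_i=\lambda_i/m$ and with $p_i=1/m$. W.h.p. the matrix in parentheses is within $\delta$ of $\bar\lambda\bm{I}$, and $\|\bm{A}\|\le\sqrt{2m}$. By Lemma~\ref{lem:convex}, the last term then has norm at most $(2+2\sqrt2)\delta\|\bm{h}\|\le5\delta\|\bm{h}\|$ for all $\|\bm{h}\|\le\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta:=\nu/(6\mu)$. This is less than $1$, since \eqref{eq:step} forces $\mu\ge2\nu$. Let $\rho\le1/10$ be given by Proposition~\ref{prop:lin}. W.h.p., every $\bm{z}$ with $\|\bm{z}-\bm{x}\|\le\rho$ satisfies
\[
\|\bm{z}-\mu\nabla\ell_{\rm rw}(\bm{z})-\bm{x}\|\le\big(|1-\mu\bar\lambda|+6\mu\delta\big)\|\bm{z}-\bm{x}\|\le(1-\nu)\|\bm{z}-\bm{x}\| .
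\]
By Proposition~\ref{prop:init}, w.h.p. one of $\pm\bm{z}^0$ lies in this ball. The update is an odd function of $\bm{z}$, so induction gives $\dist(\bm{z}^t,\bm{x})\le\rho(1-\nu)^t$ for all $t$.
\end{proof}

\subsection{Uncapped weights}\label{subsec:uncapped}

\begin{proof}[Proof of Theorem~\ref{thm:uncapped}]
\emph{Upper bounds.} Let $K\ge1$ be an auxiliary finite cap. If $\tau\ge1.1$ and $\max_i\psi_i\le K$, the capped and uncapped algorithms coincide. Combine Theorem~\ref{thm:main} with \eqref{eq:tau} and the bound $\mathbb{P}(\psi_i>K)\le{\rm e}^{-K^2/2}$ to get
\[
P\le C\exp(-c|\mathcal{S}|/K^\gamma)+m\,{\rm e}^{-K^2/2}\quad\text{whenever }|\mathcal{S}|\ge CK^\gamma n .
\]
The choice $K=2\sqrt{\log m}$ gives i). The choice $K=m^{1/(2+\gamma)}$ gives the upper bound in iii).

\emph{Lower bounds.} Let $j$ index the largest $\psi_i$. Then $j\in\mathcal{S}$, and $\bm{g}_j$ is a standard Gaussian vector independent of $\bm{\psi}$. The uncapped matrix satisfies both $\bm{Y}\succeq\psi_j^\gamma\bm{a}_j\bm{a}_j^\ast$ and $\bm{Y}\succeq\|\bm{Y}\|\,\tilde{\bm{z}}^0(\tilde{\bm{z}}^0)^\ast$. Therefore $\alpha:=\bm{x}^\ast\tilde{\bm{z}}^0$ obeys
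\begin{equation}\label{eq:spike}
\alpha^2\le\frac{\bm{x}^\ast\bm{Y}\bm{x}}{\|\bm{Y}\|}\le\frac{\sum_{i\in\mathcal{S}}\psi_i^{2+\gamma}}{\psi_j^\gamma\|\bm{g}_j\|^2}.
\end{equation}
Since $\dist(\bm{z}^0,\bm{x})\ge\sqrt{1-\alpha^2}$, the bound \eqref{eq:linear} fails at $t=0$ whenever $\alpha^2\le1/2$. Put $M:=\mathbb{E}\psi_1^{2+\gamma}$.

As $m,n\to\infty$, with probability tending to one we have $\sum_{i=1}^m\psi_i^{2+\gamma}\le2Mm$, $\psi_j\ge\sqrt{\log m}$, and $\|\bm{g}_j\|^2\ge n/2$. Then \eqref{eq:spike} yields
\[
\alpha^2\le\frac{4Mm}{n(\log m)^{\gamma/2}},
\]
which proves ii) for any $c\le1/(8M)$.

For iii), let $L:=m^{1/(2+\gamma)}$ and $M':=2^{2+\gamma}+2M$. Consider the three independent events
\[
L\le\psi_1\le2L,\qquad\sum_{i=2}^m\psi_i^{2+\gamma}\le2Mm,\qquad\|\bm{g}_j\|^2\ge2M'L^2 .
\]
The second has probability at least $1/2$ by Markov's inequality. Each of the others has probability at least ${\rm e}^{-CL^2}$, as one sees by integrating the density of a single Gaussian coordinate. When all three occur, the last fraction in \eqref{eq:spike} has numerator at most $M'm$ and denominator at least $2M'm$. Hence $P\ge{\rm e}^{-CL^2}$.
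\end{proof}

Inequality \eqref{eq:spike} also shows why $c_2$ must depend on $|\mathcal{S}|/m$, even for $\gamma=0$. It gives $\alpha^2\le|\mathcal{S}|\psi_j^2/\|\bm{g}_j\|^2$, and $\psi_j^2\le4\log m$ with probability at least $1-1/m$. For $m,n\ge2$, the failure probability of the algorithm of \cite{raf} is thus at least $m^{-C|\mathcal{S}|}$. This is not exponentially small in $m$ if $|\mathcal{S}|=o(m/\log m)$.

\section{Conclusions}

Local convergence of RAF follows from a scalar inequality, convexity, and Bernstein's inequality. Recovery from a linear number of equations then holds for $\gamma=0$, and for all $\gamma$ with capped weights. Without the cap, \eqref{eq:linear} costs an extra factor of order exactly $(\log n)^{\gamma/2}$.

The correction is asymptotic and does not conflict with the experiments in \cite{raf}. A cap of $K=10$, for instance, changes the algorithm with probability at most ${\rm e}^{-m/1250}+m\,{\rm e}^{-50}$. We have not optimized constants, and our results say nothing about the empirical success of RAF at $m=2n-1$. Our contraction radius $\rho$ is also smaller than the radius $1/10$ in the auxiliary Proposition~2 of \cite{raf}. This does not weaken \eqref{eq:linear}, because the initialization reaches any fixed accuracy.

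\appendix[Proof details]

\subsection{Proof of Lemma~\ref{lem:cov}}

For each $\bm{q}\in\mathcal{Q}$, apply \eqref{eq:bern} to $X_i=(\bm{a}_i^\ast\bm{q})^2$ with accuracy $\delta/2$. Outside an event of probability $2\cdot9^n{\rm e}^{-c\delta^2N/4}$, the matrix $\bm{M}:=\sum_ip_i(\bm{a}_i\bm{a}_i^\ast-\bm{I})$ satisfies $|\bm{q}^\ast\bm{M}\bm{q}|\le\delta/2$ for all $\bm{q}\in\mathcal{Q}$. Hence $\|\bm{M}\|\le\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:scalar}}

If $|d|<\delta|v|$, then $u$ and $v$ have the same sign. So $u-|v|\sgn u=d$, and
\[
\Big|\phi-\frac{d}{1+\beta}\Big|=\frac{\beta\,\big||u|-|v|\big|}{(1+\beta)(|u|+\beta|v|)}\,|d|\le\frac{d^2}{|v|}\le\delta|d| .
\]
If $|d|\ge\delta|v|$, use $|\phi|\le\big||u|-|v|\big|\le|d|$. The left side is then at most $2|d|\le2(2|d|-\delta|v|)$. \qed

\subsection{Proof of Lemma~\ref{lem:convex}}

Each entry of $(2|\bm{A}\bm{h}|-\delta\bm{\psi})_+$ is a nonnegative convex function of $\bm{h}$. Hence $F$ is convex, and clearly $F(\bm{0})=0$. Every unit vector has inner product at least $3/4$ with some point of $\mathcal{Q}$. By the separation theorem, the convex hull of $2\rho\mathcal{Q}$ therefore contains the ball of radius $\rho$. Consequently, for $0<\|\bm{h}\|\le\rho$,
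\begin{equation}\label{eq:vertex}
\frac{F(\bm{h})}{\|\bm{h}\|}\le\frac1\rho F\Big(\frac{\rho\bm{h}}{\|\bm{h}\|}\Big)\le\max_{\bm{q}\in\mathcal{Q}}\frac{F(2\rho\bm{q})}{\rho}.
\end{equation}
For a fixed $\bm{q}\in\mathcal{Q}$, put $\xi_i:=\bm{a}_i^\ast\bm{q}\sim\mathcal{N}(0,1)$. Then
\[
\frac{F(2\rho\bm{q})^2}{\rho^2}=\frac1m\sum_{i=1}^mX_i,\qquad X_i:=\Big(4|\xi_i|-\frac\delta\rho\psi_i\Big)_+^2\le16\xi_i^2 .
\]
Let $L>0$. If $|\xi_i|>L$, then $X_i\le16\xi_i^4/L^2$. Otherwise $X_i\le16L^2$, and $X_i=0$ unless $\psi_i<4L\rho/\delta$. The density of $\psi_i$ is below $1$, so
\[
\mathbb{E}X_i\le\frac{48}{L^2}+\frac{64L^3\rho}{\delta}.
\]
Choose $L$ large and then $\rho\le1/10$ small, both depending only on $\delta$, so that the right side is at most $\delta^2/2$. By \eqref{eq:bern} with $p_i=1/m$ and a union bound, w.h.p. $\frac1m\sum_iX_i\le\delta^2$ for every $\bm{q}\in\mathcal{Q}$. The right side of \eqref{eq:vertex} is then at most $\delta$. \qed

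\end{document}
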